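\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[parfill]{parskip}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{ass}{Assumption}[section]
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dom}{\mathrm{dom}\,}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{How Many Samples Must a Frank-Wolfe Method Read?\\ Tight Bounds for High-Dimensional Linear Prediction with Limited Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For empirical loss minimization with linear prediction, the stochastic Frank-Wolfe method of Lu and Freund reads $O(nT)$ samples to reach accuracy $\varepsilon$. Here $n$ is the sample size and $T=\gamma M^2/\varepsilon$, where the losses are $\gamma$-smooth and $M$ bounds the predictions. We show that in high dimension $p$ the factor $n$ cannot be removed by any randomized algorithm with limited memory that accesses the regularizer through a linear optimization oracle. The algorithm may choose its samples adaptively and compute without restriction.

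If the oracle may err by a fixed fraction of $\varepsilon$, then $\Omega(nT)$ reads are necessary. This holds for up to $cnp$ bits of memory and $cp/\ln p$ oracle calls, when $T\le cn/\ln p$ and $p\ge Cn\ln p$, for constants $c,C>0$. If the oracle is exact, then $\Omega(n\sqrt T)$ reads are necessary. This holds for $L$ oracle calls and $cnp/L^3$ bits of memory, when $T\le L\le cn^{1/3}$ and $p\ge CnL^5\ln p$. Both bounds are attained with $O(T)$ oracle calls: the first by the classical Frank-Wolfe method, and the second, once $n$ exceeds a polynomial in $T$ and $\ln p$, by a perturbed variant.
\end{abstract}

\section{Introduction}

We study empirical loss minimization with linear prediction:
\begin{equation}\label{eq:P}
\mathrm{(P):}\qquad P^*:=\min_{\beta\in\RR^p}\ P(\beta):=\tfrac1n\sum_{j=1}^n l_j(x_j^T\beta)+R(\beta)\ ,
\end{equation}
where the samples $x_1,\ldots,x_n$ are the rows of $X\in\RR^{n\times p}$.

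\begin{ass}\label{ass}
The instance has the following properties:
\begin{enumerate}
\item each $l_j$ is strictly convex with a $\gamma$-Lipschitz derivative $\dot l_j$,
\item $R$ is closed and convex, and $\dom R$ is bounded and contains $0$, and
\item $|x_j^T\beta|\le M$ for all $j$ and all $\beta\in\dom R$.
\end{enumerate}
\end{ass}

The function $R$ is available only through a linear optimization oracle. Given $d\in\RR^p$, a \emph{$\delta$-oracle} returns a point $\tilde\beta$ with
\[
d^T\tilde\beta+R(\tilde\beta)\le\min_\beta\{d^T\beta+R(\beta)\}+\delta\ .
\]
Its answer may depend on earlier calls, as that of a warm-started solver does. It is \emph{exact} if $\delta=0$. For a tolerance $\varepsilon$ we write $T:=\gamma M^2/\varepsilon$, a quantity that involves no norm on $\RR^p$.

The deterministic Frank-Wolfe method solves (P) with $O(T)$ oracle calls and $O(nT)$ row reads. Lu and Freund \cite{LF} gave a stochastic method, GSFW, with the same dependence on $\varepsilon$. They pointed out that its bound is still $O(nT)$ reads, with a factor $n$ that several other stochastic methods avoid. One would hope that sampling gives an additive cost such as $n+\mathrm{poly}(T)$. We show that it does not in the worst case, and we find the power of $T$ that must multiply $n$. The power depends on the accuracy of the oracle.

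\subsection{Algorithms with Limited Memory}

An algorithm that stores $X$ needs only $n$ reads, so a larger lower bound has to restrict memory. We place no restriction on the form of the iterates.

An \emph{algorithm with $S$ bits of memory} has a state in $\{0,1\}^S$. It knows the losses and the parameters, and it has an unlimited read-only random seed. At each step it uses its state and seed to do one of three things: read a row $x_j$ of its choice, call the oracle at a vector $d$ of its choice, or output a point $\hat\beta$. The next state is an arbitrary measurable function of the state, the seed, and the exact real vector received.

The algorithm \emph{succeeds} if $\frac1n\sum_j(x_j^T\hat\beta-x_j^T\beta)^2\le\varepsilon/\gamma$ for some $\beta$ with $P(\beta)\le P^*+\varepsilon$. In particular, any $\varepsilon$-optimal output succeeds, and so does a sufficiently fine rounding of one.

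\subsection{Related literature}

{\bf Stochastic Frank-Wolfe methods.} N\'egiar et al.\ \cite{Neg} replace the factor $n$ of \cite{LF} by a data-dependent ratio, which equals $n$ in the worst case. Conditional gradient sliding \cite{LZ} and its variance-reduced forms \cite{HL,WGH} need fewer gradients as a function of $n$ and $\varepsilon$. Their bounds involve a Euclidean smoothness constant times a squared Euclidean diameter, which can be arbitrarily larger than $\gamma M^2$. The Frank-Wolfe method is known to tolerate oracle errors of order $\varepsilon$ \cite{Jag,FG}.

{\bf Oracle lower bounds.} Lower bounds of order $1/\varepsilon$ on the number of linear optimization calls appear in \cite{Jag,Lan}. They do not count data accesses. Woodworth and Srebro \cite{WS} prove tight bounds for general finite sums and arbitrary randomized algorithms. Their components each hide many directions, whereas a component of (P) is revealed by one read.

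{\bf Lower bounds with limited memory.} One-pass bounds for linear prediction are proved in \cite{DKS,SSV}. Marsden et al.\ \cite{MSSV} proved memory-query tradeoffs for non-smooth first-order optimization, which were strengthened in \cite{CP,MNS}. These papers are the closest to ours in method. Probe lower bounds for exact matrix-vector products appear in \cite{CKL}. We know of no earlier bound beyond $\Omega(n)$ reads for (P) that applies to arbitrary algorithms with adaptive access to the rows.

We borrow several ideas. Cutting a run into stages that communicate only through memory goes back to Borodin and Cook \cite{BC}. Our guard atoms adapt the null-space penalty of \cite{MSSV}. The first hard instance uses a chain of random vectors \cite{Nem} behind a wall in the spirit of \cite{BJLLS}. The second uses the isolation argument of \cite{MVV}. Our masks resemble Gaussian preimage sampling in cryptography \cite{GPV}.

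\subsection{Contributions}

\begin{enumerate}
\item With a $\theta\varepsilon$-oracle, for any fixed $\theta\in(0,1)$, we prove that $\Omega(nT)$ reads are necessary (Theorem \ref{thm:inexact}). The memory may be a constant fraction of $np$ bits and the number of oracle calls may be of order $p/\ln p$. We need $T\lesssim n/\ln p$ and $p\gtrsim n\ln p$. In this regime no use of sampling improves on deterministic Frank-Wolfe by more than a constant factor.

\item With an exact oracle, we prove that $\Omega(n\sqrt T)$ reads are necessary (Theorem \ref{thm:exact}). Here the algorithm has $L$ oracle calls, with $T\le L\lesssim n^{1/3}$, and $S\lesssim np/L^3$ bits. We need $p\gtrsim nL^5\ln p$.

\item Appendix A shows that both rates are attained with $O(T)$ oracle calls. So when $n$ and $p$ are large, an oracle error of $\varepsilon/2$ squares the optimal number of passes over the data, although $O(T)$ calls still suffice.

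\item Both lower bounds follow from one tool, Lemma \ref{lem:game}. Roughly, if $\beta$ is a random solution of $X\beta\approx u$, then an algorithm with limited memory learns very little about the entries of $u$ on rows that it does not read.
\end{enumerate}

\subsection{Notation}

On $\RR^n$ we use the normalized quantities $\ip uv:=u^Tv/n$, $\|u\|:=\ip uu^{1/2}$ and $\|u\|_1:=\frac1n\sum_j|u_j|$. The usual Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$. We write $[n]:=\{1,\ldots,n\}$ and set $\sign(0):=1$. Throughout, $n$ is larger than a suitable constant. ``With high probability'' means that the failure probability can be made smaller than any fixed number by the choice of the constants $c$ and $C$ in the theorems.

\section{Masked oracle answers, and reduction to a row-guessing game}

Let $p=n+q$ and $X=[\,I_n\ \ A\,]$, where $A\in\RR^{n\times q}$ has rows $A_j$. Fix $h\in(0,\frac12]$, an integer $\ell\ge1$, and $\alpha$ such that
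\begin{equation}\label{eq:cond1}
\tfrac1n\le\alpha\le\tfrac18\ ,\qquad \alpha^3q\ge100\,n\ell\ln(1/\varpi)\ ,\qquad\text{where }\ \varpi:=\frac{2h}{n\sqrt{2\pi}}\ .
\end{equation}
Call $A$ \emph{regular} if the eigenvalues of $AA^T/q$ lie in $[1-\alpha,1+\alpha]$. Let $\nu:=N(0,\frac{n^2}{q}I_q)$. A \emph{mask} of $u\in\{-1,0,1\}^n$ is a vector $b$ drawn from $\nu$ conditioned on $|Ab-u|_\infty\le h$. The point $\beta=(0,b)$ then has predictions within $h$ of $u$.

Under $\nu$, the vector $(A_j^Tb/n)_{j\in J}$ is centered Gaussian, and its covariance is a principal submatrix of $AA^T/q$. Bounding its density on $[-2/n,2/n]^J$ shows that, for regular $A$ and any $J\subseteq[n]$,
\begin{equation}\label{eq:cell}
e^{-\alpha n}\varpi^{|J|}\ \le\ \nu\{b:\ |A_j^Tb-u_j|\le h\ \text{ for all }j\in J\}\ \le\ e^{\alpha n}\varpi^{|J|}\ .
\end{equation}

A \emph{base law} on $\RR^q$ is a Gaussian law with arbitrary mean whose covariance is the orthogonal projection onto $E^\perp$, for a subspace $E$ of dimension at most $\alpha q$.

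{\bf The game.} The matrix $A$ is drawn from a law supported on regular matrices. This law has a density $F\le e^{\alpha^3nq}$ with respect to a product $\mathcal G_1\otimes\cdots\otimes\mathcal G_n$ of base laws, one for each row. The density represents what the player remembers about $A$. Secrets $z_1,\ldots,z_n$ are drawn independently of each other and of $A$, from known priors. A deterministic player with unlimited memory makes two kinds of moves, in any adaptive order.
\begin{itemize}
\item \emph{Read:} it names $j$ and receives $(A_j,z_j)$.
\item \emph{Challenge} (at most $\ell$ times): it names functions $\varphi_1,\ldots,\varphi_n$ with values in $\{-1,0,1\}$, and receives a fresh mask of the vector $u=(\varphi_j(z_j))_j$.
\end{itemize}
Finally it names an event concerning the unread secrets whose prior probability is at most $e^{-\Lambda}$. It wins if that event holds.

\begin{lem}\label{lem:game} {\bf (Masking Lemma)} Under \eqref{eq:cond1}, every player wins with probability at most
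\[
\pi(\Lambda):=\exp\big(9\alpha n\ell+2\alpha n\ln(2/\alpha)-\Lambda\big)+e^{-\alpha^3q/2}\ .
\]
\end{lem}

The proof compares the game with an experiment in which each secret is created only when its row is read. The cost of this comparison for one row is bounded by the following proposition.

\begin{prop}\label{prop:row}
Let $\mu$ be a measure of mass at most $1$ whose density with respect to a base law $\mathcal G$ is at most $e^{(k+1)\alpha^2q}$, where $k\ge0$. Let $1\le t\le\ell$, and let $b_1,\ldots,b_t$ be independent with law $\nu$. With probability at least $1-e^{-\alpha^2q}$, every $y\in\{-1,0,1\}^t$ satisfies
\[
\mu\{a:\ |a^Tb_i-y_i|\le h\ \text{ for all }i\le t\}\ \le\ \varpi^t e^{\alpha\ell(2k+6)}\ .
\]
\end{prop}

{\bf Proof.} Suppose that the set $\mathcal B$ of tuples violating the bound has probability greater than $e^{-\alpha^2q}$. Fix a violating $y$ for each tuple in $\mathcal B$. Let $Z(a)$ be the probability that $a$ lies in all $t$ slabs of a random tuple conditioned on $\mathcal B$. Then $\int Z\,d\mu>\varpi^te^{\alpha\ell(2k+6)}$. With $r:=\lfloor\alpha q/\ell\rfloor\ge\alpha q/(2\ell)$, H\"older's inequality gives
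\begin{equation}\label{eq:holder}
\int Z\,d\mu\le e^{2\alpha\ell(k+1)}\Big(\int Z^r\,d\mathcal G\Big)^{1/r}\ .
\end{equation}
The last integral is the probability that $a\sim\mathcal G$ lies in all $rt$ slabs of $r$ independent tuples conditioned on $\mathcal B$. List the $rt$ vectors in order. Let $D(b)$ be the distance from $b$ to the span of $E$ and the earlier vectors. Given the earlier inner products, $a^Tb$ is Gaussian with standard deviation $D(b)$. Whatever its mean, it falls in its slab with probability at most $\varpi n/D(b)$. Hence
\[
\int Z^r\,d\mathcal G\le\varpi^{rt}\,\EE[W_1\cdots W_r]\ ,
\]
where $W_i$ is the product of $n/D(b)$ over the $i^{\rm th}$ tuple.

Fix the first $i-1$ tuples and draw the $i^{\rm th}$ without conditioning on $\mathcal B$. Given its predecessors, each $qD(b)^2/n^2$ is $\chi^2$ with $m\ge(1-2\alpha)q$ degrees of freedom. Choose an even $s\in[\alpha q,2\alpha q]$. Since $\EE(\chi^2_m)^{-s/2}=\prod_{j=1}^{s/2}(m-2j)^{-1}\le(m-s)^{-s/2}$, we get $(\EE W_i^s)^{1/s}\le(1-4\alpha)^{-t/2}\le e^{3\alpha\ell}$. By H\"older's inequality again,
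\[
\EE[W_i\mid\mathcal B]\le e^{\alpha^2q/s}e^{3\alpha\ell}\le e^{4\alpha\ell}\ .
\]
Thus $\int Z^rd\mathcal G\le(\varpi^te^{4\alpha\ell})^r$, and \eqref{eq:holder} gives a contradiction. \qed

{\bf Proof of Lemma \ref{lem:game}.} We may assume that the player makes exactly $\ell$ challenges and reads no row twice. We also let it read all remaining rows after naming its event. For $J\subseteq[n]$ let $F_J$ be the marginal density of the rows in $J$. For $j\notin J$ let $f_{j|J}:=F_{J\cup\{j\}}/F_J$ be the conditional density of $A_j$. In a given run, write $f_j$ for $f_{j|J}$ with $J$ the set of rows read before $j$. Then $\prod_jf_j=F$.

Let $u^t$ and $b_t$ be the vector and the mask of challenge $t$. With respect to the product of the base laws, the priors and $\nu^{\otimes\ell}$, the outcome $(A,z,b_1,\ldots,b_\ell)$ has density
\begin{equation}\label{eq:real}
F(A)\prod_{t=1}^\ell\frac{\mathbf 1\{|Ab_t-u^t|_\infty\le h\}}{Z_t}\ ,
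\end{equation}
where $Z_t\ge e^{-\alpha n}\varpi^n\ge\varpi^{2n}$ by \eqref{eq:cell}.

\emph{Two exceptional events.} The first is that $f_{j|J}<e^{-\alpha^3q}$ for some pair $(J,j)$. It has probability at most $n2^ne^{-\alpha^3q}$.

For the second, let $\mu_{j|J,k}$ be the measure $f_{j|J}\,\mathbf 1\{f_{j|J}\le e^{(k+1)\alpha^2q}\}\,\mathcal G_j$, which is determined by the rows in $J$. The event is that $b_1,\ldots,b_t$ violate the conclusion of Proposition \ref{prop:row} for $\mu_{j|J,k}$, for some $J$, $j$, $t$ and integer $0\le k\le n$. If the masks were independent of $A$ with law $\nu^{\otimes\ell}$, this would have probability at most $2^nn(n+1)\ell e^{-\alpha^2q}$. By \eqref{eq:real}, its true probability is at most $\varpi^{-2n\ell}$ times larger. By \eqref{eq:cond1}, the two events together have probability at most $e^{-\alpha^3q/2}$.

Outside these events, set $k_j:=\lfloor\max(0,\ln f_j)/(\alpha^2q)\rfloor$. We have $\sum_j\ln f_j\le\alpha^3nq$ and $\ln f_j\ge-\alpha^3q$, so $\sum_jk_j\le2\alpha n$. The number of such vectors $\mathbf k$ is $\binom{n+\lfloor2\alpha n\rfloor}{n}\le e^{2\alpha n\ln(2/\alpha)}$.

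\emph{The comparison experiment.} Fix $\mathbf k$ and run the player as follows.
\begin{itemize}
\item At challenge $t$, draw $b_t$ from $\nu$ conditioned on $|A_j^Tb_t-u_j^t|\le h$ for the rows $j$ already read. Let $Z'_t$ be the $\nu$-measure of this condition.
\item When row $j$ is read after the set $J$, draw $z_j$ from its prior. Then draw $A_j$ from $\mu_{j|J,k_j}$ conditioned on $|A_j^Tb_t-u^t_j|\le h$ for the challenges $t$ already made. Let $m_j$ be the measure of this condition, and abort if $m_j=0$.
\end{itemize}
In this experiment the unread secrets are drawn after the event is named. So the player wins with probability at most $e^{-\Lambda}$.

Consider a non-exceptional outcome of the game whose vector is $\mathbf k$. The ratio of \eqref{eq:real} to its density in the experiment is $\prod_jm_j\prod_t(Z'_t/Z_t)$. Each of the $n\ell$ constraints is imposed exactly once in the experiment, by the later of read $j$ and challenge $t$. Hence the powers of $\varpi$ cancel when we apply Proposition \ref{prop:row} and \eqref{eq:cell}, and the ratio is at most
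\[
\exp\Big(\alpha\ell\sum_j(2k_j+6)+2\alpha n\ell\Big)\le e^{9\alpha n\ell}\ .
\]
Summing over $\mathbf k$ proves the lemma. \qed

\subsection{From the Game to Instances of (P)}

From now on $A$ has independent $N(0,1)$ entries and $l_j(s)=s^2/2$. We consider an algorithm with $S$ bits and at most $L$ oracle calls. In addition to \eqref{eq:cond1} we assume
\begin{equation}\label{eq:cond2}
S\le\tfrac12\alpha^3nq\ ,\qquad G:=\lceil3L\ln p\rceil\le\alpha q\ .
\end{equation}
The matrix $A$ is regular with high probability, because its singular values lie within $2\sqrt n$ of $\sqrt q$ with probability at least $1-2e^{-n/2}$ \cite{DS}. We will use at most $3^n$ masks, and with high probability all of them satisfy $|b|\le3n$. Indeed, the component of a mask in the row space of a regular $A$ has norm at most $1$. Its component in the kernel is unaffected by the conditioning, and has norm above $2n$ with probability at most $e^{-q/2}$.

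{\bf Atoms.} We define $R$ by a list of \emph{atoms} $\beta$ with \emph{costs} $r$: it is the largest convex function with $R(\beta)\le r$ for all atoms. The \emph{score} of an atom at a query $d$ is $-d^T\beta-r$. An atom whose score is within $\delta$ of the highest is a valid answer of a $\delta$-oracle. Write $d=(d',d'')\in\RR^n\times\RR^q$ and put
\[
w:=-nd'\ ,\qquad\Delta:=A^Td'-d''\ .
\]
The score of $\beta=(y,b)$ is then $\ip w{X\beta}+\Delta^Tb-r$. Queries with $\Delta=0$ are the linear combinations of the rows, such as the substitute gradients of \cite{LF}.

Fix $\kappa\ge1$. There will be \emph{working atoms} of cost at least $-1$. Each has the form $(u,0)$ with $|u|_\infty\le\kappa$, or $(0,b)$ with $b$ a mask of some $u$. Distinct atoms have independent masks given $A$.

There will also be \emph{guards}, which make queries far from the row space useless. Draw $g_1,\ldots,g_G$ independently and uniformly from $\{\pm1\}^q$, and let $\rho:=3n\sqrt q\,(1+4\kappa/h)$. The guards are
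\[
(y-\varsigma\rho Ag_i,\ \varsigma\rho g_i)\ ,\qquad y\in\{\pm2\kappa\}^n,\ \ \varsigma=\pm1,\ \ i\in[G]\ ,
\]
each with cost $3\kappa$. The predictions of such a guard are $y$. The guards are symmetric about $0$, so Assumption \ref{ass} holds with $\gamma=1$ and $M=2\kappa$. Rescaling the rows and the objective gives any other $\gamma$ and $M$ with the same $T$ and $\delta/\varepsilon$.

The \emph{best guard} has $y=2\kappa\,\sign(w)$ and the first optimal pair $(i,\varsigma)$. Its score is
\[
\Gamma=2\kappa\|w\|_1+\rho\max_i|g_i^T\Delta|-3\kappa\ .
\]
Both it and $\Gamma$ can be computed from $d$ and the vectors $g_i$ and $Ag_i$.

{\bf Staged oracles.} Each construction has secrets $z^1,z^2,\ldots\in\{-1,0,1\}^n$, independent of $A$ and the $g_i$. The coordinates of $z^k$ are independent given $z^1,\ldots,z^{k-1}$. There may be a further independent random vector $\xi$.

A \emph{staged oracle} keeps a stage counter $k$, initially $1$. On a query, it increases $k$ for as long as an \emph{end test} holds. It then selects a working atom, the \emph{candidate}. The test and the selection depend only on $w$, $\xi$ and $z^1,\ldots,z^k$. It returns either the candidate or the best guard, by a rule that may also use $\Gamma$ and the candidate's score. Masks are drawn only when needed, at most $n$ in total. We stop the run when $k$ exceeds a number $K$. We will show that our staged oracles give valid answers with high probability.

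\begin{prop}\label{prop:guard}
Call a query \emph{tame} if $\|w\|_1\le8$ and $3n\sqrt q\,|\Delta|_\infty\le h$. With high probability, the following hold for all queries made to a staged oracle:
\begin{enumerate}
\item if the query is tame, the score of each working atom is within $9h$ of $\ip wu-r$, and
\item otherwise $\Gamma$ exceeds $\kappa\|w\|_1$ and the score of every working atom.
\end{enumerate}
\end{prop}

{\bf Proof.} Part {\it(1.)} follows from $|X\beta-u|_\infty\le h$ and $|b|\le3n$. For {\it(2.)}, we first show that $\max_i|g_i^T\Delta|\ge|\Delta|_\infty$ at every query.

Record for each call either ``candidate'' or the returned pair $(i,\varsigma)$. There are at most $(2G+1)^L\le p^L$ records. If the answers are forced to follow a fixed record, the queries are independent of the $G-L$ or more vectors $g_i$ absent from it. Each of these satisfies $|g_i^T\Delta|\ge|\Delta|_\infty$ with probability at least $\frac12$, by flipping its sign at a largest entry of $\Delta$. So the claim fails with probability at most $Lp^L2^{L-G}\le4/p$.

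Every working score is at most $U:=\frac32\kappa\|w\|_1+3n\sqrt q\,|\Delta|_\infty+1$. By the claim,
\[
\Gamma-U\ge\tfrac\kappa2\|w\|_1+\tfrac{4\kappa}h\,3n\sqrt q\,|\Delta|_\infty-4\kappa\ ,
\]
which is positive if the query is not tame. \qed

The \emph{past} of stage $k$ consists of two parts. The first, $\mathcal F$, contains the seed, $\xi$, all $g_i$ and $Ag_i$, and $z^1,\ldots,z^{k-1}$. The second, $Y$, contains the algorithm's state when the stage begins and the list of masks drawn earlier. For $k>1$ this state determines the pending query, which ended stage $k-1$.

Consider the game with secrets $z^k$. A player \emph{reproduces} the stage if it reads the same rows as the algorithm and its challenges request the masks newly drawn in the stage, all in the same order.

\begin{lem}\label{lem:stage}
Let $\mathcal E$ be an event on which stage $k$ ends. Suppose that for each past there is a family of at most $e^a$ players such that, whenever $\mathcal E$ occurs, one of them reproduces the stage and wins. Then the probability that $A$ is regular and $\mathcal E$ occurs is at most $10^{-3}+e^a\pi(\Lambda)$.
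\end{lem}

{\bf Proof.} Given $\mathcal F$, the rows of $A$ are independent and have base laws with $E=\mathrm{span}\{g_i\}$. The run before stage $k$ is determined by $\mathcal F$, $A$ and the masks drawn. For regular $A$, each mask has conditional density at most $\varpi^{-2n}$ with respect to $\nu$. So given $\mathcal F$ and such an $A$, on the event that stage $k$ is reached, $Y$ has density at most $\varpi^{-2n^2}$ with respect to the product of counting measure on states and $\sum_{i=0}^n\nu^{\otimes i}$. This reference measure has mass $(n+1)2^S$.

Integrate that density over regular $A$. The probability that $A$ is regular and the result, evaluated at $Y$, is below $10^{-3}/((n+1)2^S)$ is at most $10^{-3}$. Otherwise, by Bayes' rule, the law of $A$ given the past and regularity has density at most
\[
10^3(n+1)2^S\varpi^{-2n^2}\le e^{\alpha^3nq}\ .
\]
Given the past and $A$, the secret $z^k$ has its prior law given $z^1,\ldots,z^{k-1}$, and the undrawn masks are fresh. So the stage can be coupled with each player's game for as long as that player reproduces it. Lemma \ref{lem:game} and a union bound finish the proof. \qed

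\section{Complexity Bounds}

We begin with the inexact oracle.

\begin{thm}\label{thm:inexact}
For every $\theta\in(0,1)$ there are constants $c,C>0$ with the following property. Suppose that
\[
C\le T\le\frac{cn}{\ln p}\ ,\qquad p\ge Cn\ln p\ ,\qquad L\le\frac{cp}{\ln p}\ ,\qquad S\le cnp\ .
\]
Consider any algorithm with $S$ bits of memory that makes at most $L$ oracle calls and at most $cnT$ row reads. Then there are an instance satisfying Assumption \ref{ass}, with quadratic losses and polyhedral $R$, and a $\theta\varepsilon$-oracle, for which the algorithm succeeds with probability less than $2/3$.
\end{thm}

\begin{rem}
If $p\ge nT\ln p$, the theorem allows $cnT$ oracle calls. Reads and calls together must then number $\Omega(nT)$. This covers methods that call the oracle after every sample, as GSFW does.
\end{rem}

{\bf The instance.} Let $\eta:=\theta/2000$ and $\kappa:=2/\eta$, so that $\varepsilon=4\kappa^2/T$. Choose an even $N$ with $\frac1{400N}\le\varepsilon\le\frac1{200N}$, so that $N=\Theta(T)$. Put $K:=N/2$, $h:=\eta/(20N)$ and $\ell:=1$. Let $\alpha\le\frac18$ be a positive constant with $9\alpha+2\alpha\ln(2/\alpha)\le\eta^2/(16\kappa^2)$. The hypotheses imply \eqref{eq:cond1} and \eqref{eq:cond2}.

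The secrets $z^1,\ldots,z^N$ are independent and uniform on $\{\pm1\}^n$. Define
\[
v^i:=-\tfrac1N(z^1+\cdots+z^i)\ ,\qquad r_k(u):=\tfrac2N+\max_{0\le i<k}\ip u{v^i}\ .
\]
The working atoms are the points $(0,b^i)$ with cost $0$, where $b^i$ is a mask of $z^i$, and the \emph{wall atoms} $(u,0)$ with cost $r_{N+1}(u)$, for $u\in[-\kappa,\kappa]^n$.

The mask $b^k$ is drawn when stage $k$ begins. Given $w$, let $u^k$ maximize $\ip wu-r_k(u)$ over $[-\kappa,\kappa]^n$, with ties broken lexicographically. Note that $u^k$ does not involve $z^k$. By the minimax theorem the maximum equals $\kappa D_k-2/N$, where $D_k$ is the $\|\cdot\|_1$-distance from $w$ to $\mathrm{conv}\{v^0,\ldots,v^{k-1}\}$.

The end test is $\ip{u^k}{z^k}<-\eta$. When it fails, we assign the following \emph{nominal scores}:
\[
\kappa D_k-\tfrac2N\ \text{ to }(u^k,0)\ ,\qquad \ip w{z^i}\ \text{ to }(0,b^i)\text{ for }i<k\ ,\qquad 0\ \text{ to }(0,b^k)\ .
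\]
The candidate is the first of these atoms with the highest nominal score $V$. The oracle returns the best guard if $\Gamma>V$, and the candidate otherwise.

The proof of the theorem rests on two propositions.

\begin{prop}\label{prop:valid1}
With high probability, all answers are valid for a $\theta\varepsilon$-oracle.
\end{prop}

{\bf Proof.} The run up to the end of stage $k$ is independent of $z^{k+1},\ldots,z^N$. By Hoeffding's inequality, each of the following bounds fails with probability at most $2\exp(-\eta^2n/(2\kappa^2N))$:
\begin{itemize}
\item[(a)] $|\ip{z^i}{v^{i'}}|\le\eta/N$ for $i'<i$, and $|\ip{z^i}{\sum_{i'\ne i}z^{i'}}|\le\eta$;
\item[(b)] $|\ip{u^k}{z^{k+1}+\cdots+z^i}|\le\eta$, for a call answered in stage $k$ and $i>k$.
\end{itemize}
There are $O(LN^2)$ such bounds and $N=O(cn/\ln p)$, so with high probability all hold.

If a query is not tame, then $\Gamma>\kappa\|w\|_1\ge V$, and the answer is exact by Proposition \ref{prop:guard}. Consider a tame query answered in stage $k$. Since $r_{N+1}\ge r_k$, no wall atom has score above $V$. The failed end test and (b) give $r_{N+1}(u^k)\le r_k(u^k)+2\eta/N$.

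Next, $V\ge\max(0,\kappa D_k-2/N)$ implies $D_k\le V+\eta/N$. So for $i\ge k$, by (a),
\[
|\ip w{z^i}|\le D_k+\eta/N\le V+2\eta/N\ .
\]
If the candidate is $(0,b^k)$, then $V=0$ and this also gives $\ip w{z^k}\ge-2\eta/N$.

Thus every working atom has score at most $V+2\eta/N+9h$, and the candidate has score at least $V-2\eta/N-9h$. The error of the answer is at most $4\eta/N+18h\le5\eta/N\le\theta\varepsilon$. \qed

\begin{prop}\label{prop:short1}
Call a stage \emph{short} if it ends after at most $\eta n/(2\kappa)$ reads. For each $k\le K$, the probability that $A$ is regular and stage $k$ is short is at most $0.002$.
\end{prop}

{\bf Proof.} A player obtains $b^k$ by one challenge, with each $\varphi_j$ the identity. It can then compute every answer in stage $k$ from the past, and so can simulate the algorithm. It cannot evaluate the end test. We therefore use $L$ players, one for each guess of the call that ends the stage.

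At that call the player computes $u^k$ and names the event $\frac1n\sum_{j\text{ unread}}u^k_jz^k_j<-\eta/2$. In a short stage the read rows contribute at most $\eta/2$ in absolute value to $\ip{u^k}{z^k}$, so the player with the correct guess wins. By Hoeffding's inequality we may take $\Lambda=\eta^2n/(8\kappa^2)$. Since $\ln L\le\ln p\le cn$, we have $L\pi(\Lambda)\le10^{-3}$. Now apply Lemma \ref{lem:stage}. \qed

{\bf Proof of Theorem \ref{thm:inexact}.} Take $c$ so small that $cnT\le\frac K2\cdot\frac{\eta n}{2\kappa}$. To complete $K$ stages, the algorithm needs at least $K/2$ short ones. By Proposition \ref{prop:short1} and Markov's inequality, this happens with regular $A$ with probability at most $0.004$.

Let $\bar z:=-v^N$. By (a), $\|\bar z\|^2\le(1+\eta)/N$ and $\ip{\bar z}{z^i}\ge(1-\eta)/N$. Every atom therefore satisfies $\ip{\bar z}{X\beta}+r\ge(1-2\eta)/N$; for wall atoms the left side is at least $2/N$, and for guards at least $\kappa$. By convexity the same inequality holds with $R(\beta)$ in place of $r$, for all $\beta$. Hence
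\[
P(\beta)\ge\tfrac12\|X\beta-\bar z\|^2+\frac{1-5\eta}{2N}\ .
\]
Averaging the atoms $(0,b^i)$ gives $P^*\le\frac12(\|\bar z\|+h)^2\le(1+2\eta)/(2N)$. So every $\varepsilon$-optimal $\beta$ has $\|X\beta-\bar z\|^2\le2\varepsilon+7\eta/N$. Success therefore requires $\|X\hat\beta-\bar z\|\le0.2/\sqrt N$.

Let $\hat z:=(z^{K+1}+\cdots+z^N)/N$. It is symmetric and independent of $A$, $z^1,\ldots,z^K$ and the stopped run. Also $\|\hat z\|\ge0.5/\sqrt N$ with high probability, by Chebyshev's inequality. If the algorithm outputs before the run is stopped, success requires $\ip{X\hat\beta-(\bar z-\hat z)}{\hat z}>0$, since otherwise $\|X\hat\beta-\bar z\|\ge\|\hat z\|$. By symmetry this has probability at most $\frac12$.

Finally, let the actual oracle follow the staged one until that is stopped or would answer invalidly, and let it answer exactly from then on. This is a $\theta\varepsilon$-oracle. Against it, the success probability averaged over instances is at most $0.6$. So some fixed instance has the stated property. \qed

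\subsection{A Lower Bound when the Oracle is Exact}

The proof above uses the oracle's freedom to repeat an answer that is slightly out of date. An exact oracle has no such freedom. We instead let each stage depend on a small hidden block of rows, which the algorithm has to locate.

\begin{thm}\label{thm:exact}
There are absolute constants $c,C>0$ with the following property. Suppose that
\[
C\le T\le L\le cn^{1/3}\ ,\qquad p\ge CnL^5\ln p\ ,\qquad S\le\frac{cnp}{L^3}\ .
\]
Consider any algorithm with $S$ bits of memory that makes at most $L$ oracle calls and at most $cn\sqrt T$ row reads. Then there are an instance satisfying Assumption \ref{ass}, with quadratic losses and polyhedral $R$, and an exact oracle, for which the algorithm succeeds with probability less than $2/3$. The oracle's answer depends on the current query alone.
\end{thm}

{\bf The instance.} Let $\kappa:=1$, so that $\varepsilon=4/T$. Let $B$ be the largest multiple of $1000$ with $\varepsilon\le10^{-4}/B^2$, so that $B=\Theta(\sqrt T)$ and $B^2\le L$. Put
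\[
K:=B/1000\ ,\qquad\ell:=\lceil4L/K\rceil\ ,\qquad h:=12^{-L}n^{-4}\ ,\qquad\alpha:=c_1/L\ ,
\]
where $c_1$ is a small absolute constant, chosen before $c$ and $C$. Since $\ln(1/\varpi)=O(L+\ln n)$, the hypotheses imply \eqref{eq:cond1} and \eqref{eq:cond2}.

Independently give each row a uniform label in $[B]$ and a uniform sign $s_j$. Let $I_k$ be the block of rows with label $k$. With high probability all blocks have size between $n/(2B)$ and $2n/B$. The secret $z^k$ equals $s$ on $I_k$ and $0$ elsewhere. A vector $u\in\{-1,0,1\}^n$ has \emph{level} $k$ if
\begin{equation}\label{eq:level}
u=0\ \text{ on }I_1\cup\cdots\cup I_{k-1}\ ,\qquad\ip u{z^k}\ge\frac1{4B}\ ,\qquad\ip u{z^i}\ge-\frac1{8B^2}\ \text{ for all }i>k\ .
\end{equation}
Let $\mathcal U$ be the set of vectors that have a level. Let $\mathcal U_k$ be the set of vectors that satisfy \eqref{eq:level} for some level at most $k$ when the conditions involving $z^{k+1},\ldots,z^B$ are dropped.

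Draw $\xi$ uniformly from $[0,1/n]^n$, and give every $u\in\{-1,0,1\}^n$ its own mask $b(u)$. The working atoms are $(0,b(u))$ with cost $\ip\xi u$, for $u\in\mathcal U$.

Given a query, put $w':=w-\xi$. In stage $k$, call row $j$ \emph{helpful} if $z^k_j=\sign(w'_j)$. The end test is that fewer than $n/(4B)$ rows are helpful. When it fails, $\mathcal U_k$ is nonempty, since it contains the restriction of $z^k$ to the helpful rows. Let $u$ be the lexicographically largest maximizer of $\ip{w'}u$ over $\mathcal U_k$. The candidate is $(0,b(u))$ with cost $\ip\xi u$. It is returned if its score is at least $\Gamma$, and the best guard is returned otherwise. The staged oracle follows this rule even in the unlikely case $u\notin\mathcal U$.

\begin{prop}\label{prop:valid2}
With high probability, at every call the staged oracle returns the unique highest-scoring working atom if its score is at least $\Gamma$, and the best guard otherwise. In particular, all answers are exact.
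\end{prop}

{\bf Proof.} \emph{The candidate maximizes $\ip{w'}\cdot$ over $\mathcal U$.} Consider a call answered in stage $k$. A vector in $\mathcal U$ of level at most $k$ lies in $\mathcal U_k$. A vector of higher level vanishes on $I_1\cup\cdots\cup I_k$. Setting it to $z^k_j$ on the helpful rows puts it in $\mathcal U_k$ and does not decrease $\ip{w'}\cdot$. So it suffices to show that the candidate $u$ lies in $\mathcal U$.

Given the labels, the run up to this call is independent of the signs in later blocks. For $i>k$ and $|I_i|\le2n/B$, Hoeffding's inequality bounds the probability of $\ip u{z^i}<-1/(8B^2)$ by $\exp(-n/(256B^3))$. Since $B^3\le\sqrt n$, a union bound over calls, $k$ and $i$ applies.

\emph{The maximizer is isolated.} We claim that at every call the largest value of $\ip{w'}\cdot$ on $\mathcal U$ exceeds the value at every other element by more than $18h$. If not, there are a coordinate $j$ and $a\ne a'$ in $\{-1,0,1\}$ such that the maxima over $\{u\in\mathcal U:u_j=a\}$ and $\{u\in\mathcal U:u_j=a'\}$ differ by at most $18h$.

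Fix $j$ and all randomness except $\xi_j$. Given the earlier run, a call has at most $2\cdot3\cdot2=12$ outcomes as $\xi_j$ varies. The sign of $w'_j$ determines the new stage. The value $u_j$ then determines the candidate. Finally, either the candidate or the best guard is returned. So all queries lie in a set of at most $12^L$ vectors that does not depend on $\xi_j$.

For each of these vectors and each pair $a\ne a'$, the difference of the two maxima is affine in $\xi_j$, with slope at least $1/n$ in absolute value. It lies in $[-18h,18h]$ with probability at most $36hn^2$. The claim thus fails with probability at most $n\cdot12^L\cdot3\cdot36hn^2=108/n$.

At a tame query, Proposition \ref{prop:guard} now shows that the candidate has strictly the highest score among the working atoms. At any other query, $\Gamma$ exceeds all their scores and the best guard is returned. \qed

\begin{prop}\label{prop:short2}
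Call a stage \emph{short} if it ends after at most $n/20$ reads and at most $\ell$ answered calls. For each $k\le K$, the probability that $A$ is regular, all blocks have size at most $2n/B$, and stage $k$ is short is at most $0.002$.
\end{prop}

{\bf Proof.} We show that, given a short piece of advice, each entry $u_j$ of the candidate is a known function of $z^k_j$. Lexicographic tie-breaking amounts to replacing $w'$ by $w'':=w'+(\iota,\iota^2,\ldots,\iota^n)$ for small $\iota>0$. The entries of $w''$ are nonzero, have the signs $\sign(w'_j)$, and have distinct absolute values.

Given the level of $u$, the maximization separates over blocks. On $I_1,\ldots,I_{k-1}$ the solution can be computed from the query and the past. On the other rows with $z^k_j=0$ it is $\sign(w'_j)$.

On $I_k$ there is one constraint, a lower bound on $\sum_jz^k_ju_j$. Start from $u_j=\sign(w'_j)$. Each unhelpful row of $I_k$ allows two unit steps toward $z^k_j$. Each step raises the sum by one at cost $|w''_j|$, and the optimum takes the cheapest steps. Call the last row changed, if there is one, the \emph{pivot}. Then $u_j=z^k_j$ on the rows of $I_k$ with smaller $|w''_j|$ than the pivot, and $u_j=\sign(w'_j)$ on the remaining rows of $I_k$ other than the pivot.

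The advice for one call lists:
\begin{itemize}
\item the position of $b(u)$ in the list of drawn masks, or the fact that it is new;
\item the level, the pivot, and the value of $u$ at the pivot; and
\item whether the guard is returned.
\end{itemize}
There are at most $n^3$ possibilities. With this advice a player obtains each new mask by a challenge and supplies the answer to the simulated algorithm. Including the number of calls, at most $n^{4\ell}$ players suffice to reproduce every short stage.

At the call that ends the stage, the player names the event that fewer than $n/(4B)$ unread rows are helpful. At least $0.9n$ unread rows lie outside $I_1\cup\cdots\cup I_{k-1}$. Under the prior, each is helpful independently with probability at least $1/(2B)$. By the Chernoff bound we may take $\Lambda=n/(25B)$.

We have $\ell\le8000L/B$ and $B^2\le L\le cn^{1/3}$. So for small $c_1$ and $c$,
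\[
4\ell\ln n+9\alpha n\ell+2\alpha n\ln(2/\alpha)\le\frac n{50B}\ .
\]
Together with \eqref{eq:cond1} this gives $n^{4\ell}\pi(\Lambda)\le10^{-3}$, and Lemma \ref{lem:stage} applies. \qed

{\bf Proof of Theorem \ref{thm:exact}.} Take $c$ so small that $cn\sqrt T\le Kn/80$. At most $K/4$ stages contain more than $n/20$ reads, and at most $K/4$ contain more than $\ell$ answered calls. Completing $K$ stages therefore requires $K/2$ short ones. Outside the rare events already excluded, this has probability at most $0.004$ by Proposition \ref{prop:short2} and Markov's inequality.

Every $u\in\mathcal U$ satisfies $\ip su\ge1/(8B)$, and every guard satisfies $\ip s{X\beta}+r\ge1$. Hence for all $\beta$,
\[
\ip s{X\beta}+R(\beta)\ge\frac1{8B}-\frac2n\ ,\qquad R(\beta)\ge-\frac1n\ .
\]
Each $z^k$ has level $k$, and their average is $s/B$. So $P^*\le1/(2B^2)+3/n$. It follows that an $\varepsilon$-optimal $\beta$ has $\|X\beta\|\le1.01/B$ and $R(\beta)\le0.001/B$, and hence $\ip s{X\beta}\ge0.12/B$. Since $\sqrt\varepsilon\le0.01/B$, success requires
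\[
\|X\hat\beta\|\le1.02/B\qquad\text{and}\qquad\ip s{X\hat\beta}\ge0.11/B\ .
\]
The first $K$ blocks contain at most $n/500$ rows. By the Cauchy-Schwarz inequality they contribute less than $0.05/B$ to $\ip s{X\hat\beta}$. The other blocks must therefore contribute a positive amount. Given the labels, their signs are independent of $A$ and the stopped run. So if the algorithm outputs before the run is stopped, this has probability at most $\frac12$.

Let the actual oracle return a highest-scoring working atom, chosen by a fixed rule, if its score is at least $\Gamma$, and the best guard otherwise. It is exact and depends only on $d$. By Proposition \ref{prop:valid2}, with high probability it agrees with the staged oracle until the run is stopped. The success probability averaged over instances is thus at most $0.6$, which proves the theorem. \qed

\begin{rem}\label{rem:size}
The hard instances can be taken with $A$ regular and all masks of norm at most $3n$. The entries of $X$ and of the points of $\dom R$ are then at most $p^{O(1)}$ in Theorem \ref{thm:inexact}, and at most $2^{O(L)}p^{O(1)}$ in Theorem \ref{thm:exact}. The Appendix shows that such instances can be solved within the permitted memory, in the second case when $n$ is polynomially large in $L$ and $\ln p$.
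\end{rem}

\begin{rem}
Both theorems are worst-case statements for $p>n$ and a general regularizer, with an oracle that returns only a point, as in \cite{LF}. We have not proved them for indicator functions $R$, or for oracles that also report $R(\tilde\beta)$. Theorem \ref{thm:exact} does not cover algorithms that make more than $cn^{1/3}$ oracle calls. The optimal number of reads for $0<\delta\ll\varepsilon$ is not determined in general.
\end{rem}

\appendix
\section{Appendix}

We give the matching upper bounds. Let $f(\beta):=\frac1n\sum_jl_j(x_j^T\beta)$, and let $f_y$ be its linearization at $y$. Write $D_f(\beta,y):=f(\beta)-f_y(\beta)$ and $\dot l(\beta):=(\dot l_j(x_j^T\beta))_j$. Smoothness and convexity of the losses give
\[
\tfrac1{2\gamma}\|\dot l(\beta)-\dot l(y)\|^2\le D_f(\beta,y)\le\tfrac\gamma2\|X(\beta-y)\|^2\ .
\]

\subsection{The Frank-Wolfe Method with an Inexact Oracle}

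This argument is standard \cite{Jag,FG}. Let $v$ be the answer of a $\delta$-oracle at $\nabla f(\beta)$, and let $\beta^+=(1-\lambda)\beta+\lambda v$. Then $P(\beta^+)\le(1-\lambda)P(\beta)+\lambda(P^*+\delta)+2\gamma M^2\lambda^2$. With steps $\lambda=2/(i+2)$ for $i=0,1,\ldots$, the error after $k$ iterations is at most $8\gamma M^2/(k+2)+\delta$. For $\delta=\theta\varepsilon$ the method uses $O(T)$ calls and $O(nT)$ reads, and it stores $O(1)$ vectors.

\subsection{A Perturbed Method for the Exact Oracle}

The next method combines follow-the-perturbed-leader \cite{KV} with the negative momentum of Katyusha \cite{AZ}. Perturbed oracles were used to accelerate Frank-Wolfe in \cite{DBBT}, with norm-dependent constants.

Fix an integer $m$ and let $\sigma:=18\gamma M$. Draw $\xi_1,\ldots,\xi_{m^2}$ independently and uniformly from $[-\sigma,\sigma]^n$. In one pass, compute $\nabla f(0)$ and all $X^T\xi_t$. Let $\beta_0$ be the oracle's answer at $\nabla f(0)$, and set $W:=0$ and $H:=0$.

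For $e=1,\ldots,m$, compute $\nabla f(\beta_{e-1})$ in one pass. Set $a:=(2e+1)/m$, $b:=e^2/(2m)$, $\Omega:=e^2/2$ and $\bar\beta:=\beta_{e-1}$. Repeat the following steps $m$ times, each time with the next $\xi_t$, and then set $\beta_e:=\bar\beta$.
\begin{enumerate}
\item $y\gets(\Omega\bar\beta+b\beta_{e-1})/(\Omega+b)$.
\item Sample each row independently with probability $1/m$. Let $g$ equal $m(\dot l(y)-\dot l(\beta_{e-1}))$ on the sampled rows and $0$ elsewhere.
\item $W\gets W+a(\dot l(\beta_{e-1})+g)$ and $H\gets H+a$. Only $X^TW$ is stored.
\item Let $v$ be the oracle's answer at $X^T(W+\xi_t)/(nH)$.
\item $\bar\beta\gets((\Omega+b)y+av)/(\Omega+b+a)$ and $\Omega\gets\Omega+b+a$.
\end{enumerate}
The method makes $m^2+1$ calls and $(2m+1)n$ reads in expectation, and it stores $O(m^2)$ vectors.

\begin{prop}\label{prop:upper}
With a $\delta$-oracle, $\EE P(\beta_m)-P^*\le55\gamma M^2/(m+1)^2+(m^2+1)\delta$.
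\end{prop}

{\bf Proof.} A superscript $+$ denotes the value after a step. Since $a\le3e/m$ and $\Omega^+\ge e^2/2$, smoothness at $y$ and convexity give
\[
\Omega^+f(\bar\beta^+)\le\Omega f(\bar\beta)+bf(\beta_{e-1})-bD_f(\beta_{e-1},y)+af_y(v)+36\gamma M^2/m^2\ .
\]
Also $(e+1)^2\beta_e=e^2\beta_{e-1}+a\sum v$, with the sum over epoch $e$. Summing over all steps and using the convexity of $R$,
\begin{equation}\label{eq:primal}
(m+1)^2P(\beta_m)\le P(\beta_0)+\sum\big[a(f_y(v)+R(v))-bD_f(\beta_{e-1},y)\big]+36\gamma M^2\ .
\end{equation}

Let $\Psi(W,H):=\EE_{\xi_1}\inf_{\beta\in\dom R}\{\ip{W+\xi_1}{X\beta}+HR(\beta)\}$. The infimum has slope at most $M/n$ in absolute value in each $W_j$. After averaging over $[-\sigma,\sigma]$, the partial derivative $\partial_j\Psi$ is $M/(n\sigma)$-Lipschitz in $W_j$.

Given the earlier steps, $\zeta:=W^+-W-a\dot l(y)$ has independent centered entries, and $\EE\|\zeta\|^2\le2\gamma a^2mD_f(\beta_{e-1},y)$. Adding these entries one at a time gives
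\[
\EE\Psi(W+\zeta,H)\ge\Psi(W,H)-\tfrac M{2\sigma}\EE\|\zeta\|^2\ge\Psi(W,H)-bD_f(\beta_{e-1},y)\ .
\]
The vector $\xi_t$ is independent of $(W,W^+,y)$, and $v$ attains the infimum at $(W^++\xi_t,H^+)$ to within $H^+\delta$. Therefore
\[
\EE\Psi(W^+,H^+)\ge\EE\Psi(W+\zeta,H)+a\,\EE[\nabla f(y)^Tv+R(v)]-H^+\delta\ .
\]
We sum these inequalities. At the start, $\Psi(0,0)\ge-18\gamma M^2$. At the end, $\EE\Psi\le\EE\sum a[\nabla f(y)^T\beta^*+R(\beta^*)]$ for an optimal $\beta^*$. Since $f_y(\beta^*)\le f(\beta^*)$, the sum in \eqref{eq:primal} has expectation at most
\[
((m+1)^2-1)P^*+18\gamma M^2+m^2(m+1)^2\delta\ .
\]
Finally, $P(\beta_0)\le P^*+\gamma M^2/2+\delta$. \qed

Take $m=\Theta(\sqrt T)$ large enough, and stop the method at ten times its expected number of reads. By Markov's inequality, with an exact oracle it then succeeds with probability at least $2/3$, using $O(T)$ calls and $O(n\sqrt T)$ reads.

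\subsection{Regarding Finite Precision}

Normalize $\gamma=M=1$. Suppose that the entries of $X$, of $\dot l(0)$ and of the points of $\dom R$ are at most $2^\tau$ in absolute value. Given the oracle's answers, the queries and outputs of both methods are built from convex combinations, Lipschitz derivatives and sums. Rounding each stored vector to precision $\varrho$ therefore changes them by at most $2^{O(\tau)}\mathrm{poly}(n,p,T)\varrho$. The analyses above hold for arbitrary $\delta$-optimal answers, so rounding only adds a term of this size to $\delta$ and to the output. Numbers with $O(\tau+\ln(npT))$ bits thus suffice.

For instances of the size in Remark \ref{rem:size}, the Frank-Wolfe method uses $O(p\ln p)$ bits and so matches Theorem \ref{thm:inexact}. With $L=\Theta(T)$, the perturbed method uses $O(pT(T+\ln p))$ bits. It matches Theorem \ref{thm:exact} once $n$ is at least a large constant times $T^4(T+\ln p)$.

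\begin{thebibliography}{99}\small
\bibitem{AZ} Z. Allen-Zhu, \emph{Katyusha: the first direct acceleration of stochastic gradient methods}, STOC, 2017.
\bibitem{BC} A. Borodin and S. Cook, \emph{A time-space tradeoff for sorting on a general sequential model of computation}, SIAM J. Comput. 11 (1982).
\bibitem{BJLLS} S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford, \emph{Complexity of highly parallel non-smooth convex optimization}, NeurIPS, 2019.
\bibitem{CKL} D. Chakraborty, L. Kamma, and K. G. Larsen, \emph{Tight cell probe bounds for succinct Boolean matrix-vector multiplication}, STOC, 2018.
\bibitem{CP} X. Chen and B. Peng, \emph{Memory-query tradeoffs for randomized convex optimization}, FOCS, 2023.
\bibitem{DKS} Y. Dagan, G. Kur, and O. Shamir, \emph{Space lower bounds for linear prediction in the streaming model}, arXiv:1902.03498.
\bibitem{DS} K. Davidson and S. Szarek, \emph{Local operator theory, random matrices and Banach spaces}, Handbook of the Geometry of Banach Spaces I, 2001.
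\bibitem{DBBT} B. Dubois-Taine, F. Bach, Q. Berthet, and A. Taylor, \emph{Fast stochastic composite minimization and an accelerated Frank-Wolfe algorithm under parallelization}, arXiv:2205.12751.
\bibitem{FG} R. M. Freund and P. Grigas, \emph{New analysis and results for the Frank-Wolfe method}, Math. Program. 155 (2016).
\bibitem{GPV} C. Gentry, C. Peikert, and V. Vaikuntanathan, \emph{Trapdoors for hard lattices and new cryptographic constructions}, STOC, 2008.
\bibitem{HL} E. Hazan and H. Luo, \emph{Variance-reduced and projection-free stochastic optimization}, arXiv:1602.02101.
\bibitem{Jag} M. Jaggi, \emph{Revisiting Frank-Wolfe: projection-free sparse convex optimization}, ICML, 2013.
\bibitem{KV} A. Kalai and S. Vempala, \emph{Efficient algorithms for online decision problems}, J. Comput. System Sci. 71 (2005).
\bibitem{Lan} G. Lan, \emph{The complexity of large-scale convex programming under a linear optimization oracle}, arXiv:1309.5550.
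\bibitem{LZ} G. Lan and Y. Zhou, \emph{Conditional gradient sliding for convex optimization}, SIAM J. Optim. 26 (2016).
\bibitem{LF} H. Lu and R. M. Freund, \emph{Generalized stochastic Frank-Wolfe algorithm with stochastic ``substitute'' gradient for structured convex optimization}, arXiv:1807.07680.
\bibitem{MSSV} A. Marsden, V. Sharan, A. Sidford, and G. Valiant, \emph{Efficient convex optimization requires superlinear memory}, arXiv:2203.15260.
\bibitem{MNS} M. Menart, A. Nikolov, and O. Shamir, \emph{Stronger memory-query tradeoffs for convex optimization: the limitations of subquadratic memory}, arXiv:2607.24827.
\bibitem{MVV} K. Mulmuley, U. Vazirani, and V. Vazirani, \emph{Matching is as easy as matrix inversion}, Combinatorica 7 (1987).
\bibitem{Neg} G. N\'egiar, G. Dresdner, A. Tsai, L. El Ghaoui, F. Locatello, R. M. Freund, and F. Pedregosa, \emph{Stochastic Frank-Wolfe for constrained finite-sum minimization}, arXiv:2002.11860.
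\bibitem{Nem} A. Nemirovski, \emph{On parallel complexity of nonsmooth convex optimization}, J. Complexity 10 (1994).
\bibitem{SSV} V. Sharan, A. Sidford, and G. Valiant, \emph{Memory-sample tradeoffs for linear regression with small error}, arXiv:1904.08544.
\bibitem{WGH} X. Wei, B. Gu, and H. Huang, \emph{An accelerated variance-reduced conditional gradient sliding algorithm for first-order and zeroth-order optimization}, arXiv:2109.08858.
\bibitem{WS} B. Woodworth and N. Srebro, \emph{Tight complexity bounds for optimizing composite objectives}, arXiv:1605.08003.
\end{thebibliography}

\end{document}
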